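# Sharp Growth Limits on the Shape-Function for Learning Network-Structured Dependence From Point Process Data

Claude

*Autonomous unpublished manuscript*

***Abstract*— Gao, Zhang, and Zhou model a finite network of point processes by log-intensities that are linear in a shape-function $g$ of sliding-window event rates. For bounded $g$, they prove cyclicity, $\sqrt T$-consistent estimation, and consistent network recovery. This paper determines how far boundedness can be relaxed, for a known window and a non-decreasing $g$ that vanishes only on an empty window. The graph of every non-explosive network can be consistently recovered from one trajectory if and only if $\liminf_{x\to\infty}g(x)/\log x=0$. The parameters of every non-explosive network can be estimated at rate $T^{-1/2}$ if and only if $g(x)=o(\log x)$. Between these conditions, the attainable rate can be arbitrarily slow. The main construction consists of three large signed graphs that do not depend on $g$ and differ in one edge. Whenever the first condition fails, they give non-explosive processes for all sufficiently large connection strengths. With positive probability, these processes produce the same infinite record, although every node keeps firing.**

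***Index Terms*— Conditional intensity function, consistency, cyclicity, lower bound, multivariate counting process, network structure.**

## I. Introduction

Point process models with an exponential link are widely used to infer excitatory and inhibitory connections from spike trains [2]. In the continuous-time model of Gao, Zhang, and Zhou [1], each node acts on its children through a shape-function $g$ of its recent event rate. Their analysis rests on *cyclicity*: the lag window empties infinitely often, and the process restarts each time. They deduce that a penalized M-estimator is $\sqrt T$-consistent and recovers the signed graph.

These results assume that $g$ is bounded. However, both motivating examples in [1] are unbounded: $g(x)=x$ gives an exponential Hawkes process, and $g(x)=\log(1+x)$ gives the Poisson networks of [3]. The authors suggest that boundedness can sometimes be removed, and they report supporting simulations. We identify the shape-functions for which this is possible for all networks.

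Two lines of earlier work are relevant. (a) Positive results impose a stabilizing condition. Examples are bounded saturation [4], a Lipschitz link with subcritical interactions [5], [6], [7], and coefficient restrictions in log-linear Poisson autoregression [8]. (b) Other work studies instability. Runaway activity in fitted spike train models is examined in [9]. Explosion and regeneration criteria for univariate exponential Hawkes processes are given in [10]. Baeumer and Kresin [11] construct rectified linear Hawkes networks that escape to infinity, in order to prove that stationarity is undecidable. None of these works characterizes the nonlinearities under which a graph can be learned.

An explosive network gives an easy counterexample to recovery, because observation ends at a finite time. Such a network is not a valid model on $[0,\infty)$, so all our lower bounds use non-explosive networks. The contributions are as follows.

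(i) If $g(x)=o(\log x)$, the cyclicity and consistency results of [1] hold for every network. If only $\liminf g(x)/\log x=0$, every network still regenerates and its signed graph can be recovered (Section III).

(ii) Between these conditions, no estimator attains the rate $T^{-1/2}$ for all three-node networks, even up to logarithmic factors. For suitable $g$, any prescribed rate fails (Section IV).

(iii) If $\liminf g(x)/\log x>0$, there are non-explosive networks in which neither the presence nor the sign of an edge can be learned consistently (Section V). No upper bound on the growth of $g$ is assumed.

Part (iii) is the main difficulty. As in [11], we use an internal clock and a growing scale that makes the errors summable. There, non-explosion is automatic because the link grows linearly. Here, one excitatory edge can amplify a count by an arbitrarily fast-growing function, and the wiring itself must prevent explosion.

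Section II fixes the model, Sections III–V state the results, and Section VI discusses their scope. The Appendix contains the proofs.

## II. Multivariate Point Process Setup

### A. Intensity Model and Growth Indices

Fix a finite node set $\mathcal V=\{1,\dots,V\}$ and a known lag $\phi>0$. Throughout, $g:[0,\infty)\to[0,\infty)$ is continuous and non-decreasing, with $g(0)=0<g(1/\phi)$. Let $N_j$ count the events of node $j$, starting from an empty history at time $0$. Write

$$X_j(t)=N_j((t-\phi,t]),\qquad \gamma(k)=g(k/\phi).$$

The conditional intensity functions of [1] are

$$\lambda_i(t)=\exp\Big\{\beta_{0;i}+\sum_{j\ne i}\beta_{j,i}\,\gamma(X_j(t))\Big\}.\tag{1}$$

Positive and negative coefficients $\beta_{j,i}$ define the edge sets $\mathcal E_+$ and $\mathcal E_-$, with union $\mathcal E$. Let $B^+=(\beta_{j,i}^+)$ be the matrix of positive parts, with zero diagonal. Denote its spectral radius by $\rho(B^+)$, and put $\|B^+\|=\max_i\sum_j\beta^+_{j,i}$.

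*Definition 1 (Growth Indices):* Let

$$\underline\kappa=\liminf_{x\to\infty}\frac{g(x)}{\log x},\qquad \overline\kappa=\limsup_{x\to\infty}\frac{g(x)}{\log x}.$$

By monotonicity, these are also the lower and upper limits of $\gamma(k)/\log k$. Both equal $0$ for bounded $g$, $1$ for $\log(1+x)$, and $\infty$ for $g(x)=x$.

A change of time unit preserves $\gamma$ and all $\beta_{j,i}$, and only shifts the baseline parameters. We may therefore normalize $\phi$ as convenient.

### B. Explosion and Recurrence

We use the Poisson embedding [5]. Let $\Pi_i$ be independent unit-rate Poisson measures on $(0,\infty)^2$. Node $i$ has an event at $t$ when $\Pi_i$ has a point $(t,z)$ with $z\le\lambda_i(t-)$. This defines the process up to the first accumulation time $\zeta$ of events. The network is *non-explosive* if $\zeta=\infty$ almost surely (a.s.).

The recurrence time points of [1] are $R_0=0$ and

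$$R_\ell=\min\{t\ge R_{\ell-1}+\phi:\boldsymbol X(t)=\boldsymbol 0\},$$

with $\min\varnothing=\infty$. Suppose that $R_1<\zeta$ a.s. The strong Markov property of the Poisson measures then makes the successive cycles i.i.d. Since $R_\ell\ge\ell\phi$, the network is non-explosive.

## III. Cyclicity and Recovery With Unbounded Shape-Functions

### A. Penalized M-Estimation

Let $\widetilde{\boldsymbol x}_i(t)=(1,(\gamma(X_j(t)))_{j\ne i})^\top$, and let $\widetilde{\boldsymbol\beta}_i^*$ be the corresponding vector of true parameters. The estimator of [1] minimizes $\mathcal L_{i,T}(\widetilde{\boldsymbol\beta}_i)+\sum_{j\ne i}w_{j,i,T}|\beta_{j,i}|$, where the weights are non-negative and

$$\mathcal L_{i,T}(\widetilde{\boldsymbol\beta}_i)=\frac1T\int_0^T\Big[e^{\widetilde{\boldsymbol x}_i(t)^\top\widetilde{\boldsymbol\beta}_i}\,dt-\widetilde{\boldsymbol x}_i(t-)^\top\widetilde{\boldsymbol\beta}_i\,dN_i(t)\Big].$$

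*Theorem 1 (Regular Estimation):* Assume $\overline\kappa<\infty$ and $\overline\kappa\,\rho(B^+)<1$.

(i) The network is non-explosive, $R_1$ has a finite exponential moment, and $\boldsymbol N(T)/T$ converges in probability to a constant in $(0,\infty)^V$.

(ii) If $\sqrt T\,w_{j,i,T}=O_P(1)$ on true edges, the estimation error is $O_P(T^{-1/2})$.

(iii) If also $\sqrt T\,w_{j,i,T}\to\infty$ in probability on non-edges, then $\mathcal E_+$ and $\mathcal E_-$ are recovered with probability tending to one.

*Remark 1:* When $g(x)=o(\log x)$, Theorem 1 covers all networks. For $g(x)=\log(1+x)$, it covers all acyclic networks, including the setting of [1, Table VII]. Its proof adapts drift and renewal arguments of the kind used in [6], [10].

### B. Recovery From Low-Activity Periods

Let $\boldsymbol e_0=\boldsymbol 0$, and let $\boldsymbol e_1,\dots,\boldsymbol e_V$ be the unit vectors. Define

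$$O_j=\int_0^T \mathrm I\{\boldsymbol X(t)=\boldsymbol e_j\}\,dt,\qquad \widehat q_{j,i}=\frac1{O_j}\int_0^T\mathrm I\{\boldsymbol X(t-)=\boldsymbol e_j\}\,dN_i(t).$$

Declare an edge $(j,i)$, with the sign of $\widehat q_{j,i}-\widehat q_{0,i}$, when $O_0\wedge O_j>0$ and

$$|\widehat q_{j,i}-\widehat q_{0,i}|>(O_0\wedge O_j)^{-1/3}.\tag{2}$$

This rule does not use $g$.

*Theorem 2 (Recurrence and Network Recovery):* Assume $\underline\kappa<\infty$ and $\underline\kappa\,\|B^+\|<1$. Then the network is non-explosive and every $R_\ell$ is finite a.s. With probability one, rule (2) returns $\mathcal E_+$ and $\mathcal E_-$ for all sufficiently large $T$.

The constant $1$ in Theorems 1 and 2 cannot be increased. Take $\phi=1$ and $\beta>0$, and consider the loop

$$\lambda_1=e^{\beta\gamma(X_2)},\qquad\lambda_2=e^{\beta\gamma(X_1)},\tag{3}$$

for which $\rho(B^+)=\|B^+\|=\beta$.

*Lemma 1 (Explosion of the Loop):* If $\beta\underline\kappa>1$, then (3) explodes a.s.

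## IV. Lower Bounds on the Estimation Rate

When $\underline\kappa=0$, Theorem 2 applies to every network, but it gives no bound on the cycle lengths. Add to (3) a third node with

$$\lambda_3=e^{-\vartheta\gamma(X_1)},\qquad\vartheta>0.\tag{4}$$

An estimator $\widehat\vartheta_T$ may use all events in $[0,T]$, together with $g$ and every parameter except $\vartheta$.

*Theorem 3 (Loss of the Parametric Rate):* Consider network (3)–(4).

(i) Assume $\underline\kappa=0$ and $\beta\overline\kappa>1$. For each $K\ge0$, no estimator has error $O_P(T^{-1/2}\log^KT)$ at every $\vartheta>0$. Moreover, $N_1(T)/T\to\infty$ in probability along a sequence of times.

(ii) Let $\beta>0$, and let $\epsilon_T>0$ tend to zero. There is a shape-function with $\underline\kappa=0$ for which no estimator has error $O_P(\epsilon_T)$ at every $\vartheta>0$.

*Remark 2:* The bounds concern fixed parameter values, as do the theorems of [1]. The loop reaches a window count $m$ within time $e^{O(m\log m)}$. For infinitely many $m$, it then stays at or above that count for a much longer time, during which node 3 is suppressed.

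## V. A Non-Explosive Network That Cannot Be Recovered

### A. Construction

Choose the time unit so that $\phi=3$. All baseline intensities equal $1$, and all non-zero coefficients equal $\pm\theta$. Put $f(x)=e^{\theta\gamma(x)}$. For a node $v$, abbreviate $F(v)=f(X_v(t))$ and $\lambda(v)=\lambda_v(t)$.

The network is a ring of $1000$ stages, indexed modulo $1000$. Stage $j$ has nodes $a_j,c_j,s_j$ and a chain $d_{j,0},\dots,d_{j,140}$. We call $d_{j,0}$ its *head* and write $z_j=d_{j,140}$. With $D_l=\prod_jF(d_{j,l})$, set

$$\begin{aligned}
\lambda(d_{j,0})&=\frac{F(c_j)}{F(a_j)}, &\qquad \lambda(d_{j,l})&=F(d_{j,l-1})\quad(1\le l\le140),\\[2pt]
\lambda(s_j)&=\frac{D_0\,F(c_j)}{F(a_j)}, & \lambda(c_j)&=\frac{D_0}{F(s_j)\prod_{i=j-1}^{j+499}F(z_i)},\\[2pt]
\lambda(a_j)&=\frac{D_{40}}{\prod_{i=j-3}^{j-1}F(z_i)}.
\end{aligned}\tag{5}$$

Finally, add a node $v_*$ with no children and

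$$\lambda(v_*)=F(c_0)^\sigma/F(a_3),\qquad\sigma\in\{-1,0,1\}.\tag{6}$$

These are three instances of (1), without self-effects. The edge from $c_0$ to $v_*$ is inhibitory, absent, or excitatory. Denote their laws by $\mathrm P_\sigma$.

*Remark 3:* Every excitatory cycle passes through a head, whose intensity exceeds $1$ only when $X_{c_j}>X_{a_j}$. Node $s_j$ prevents $c_j$ from overtaking $a_j$ by firing. Thus a head can become highly active only when old events of $a_j$ leave the window, which takes time. The chains arrange for this to happen in one stage per unit of time. They also hold $c_j$ silent while $a_j$ recovers.

### B. Impossibility of Recovery

*Theorem 4 (Indistinguishable Non-Explosive Networks):* Assume $\underline\kappa>0$ and $\theta>24000/\underline\kappa$, where any $\theta>0$ is allowed if $\underline\kappa=\infty$.

(i) The three networks (5)–(6) are non-explosive.

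(ii) Drive them by the same Poisson measures. There is an event of probability $\delta>0$ on which their records on $[0,\infty)$ coincide and every node has infinitely many events. On this event, $(k,k+1]$ contains at least $2^k$ events for every integer $k\ge0$, so $R_1=\infty$.

(iii) For every $T\le\infty$, any test between two values of $\sigma$ based on the record up to $T$ has error probabilities summing to at least $\delta$.

For the exponential Hawkes model $g(x)=x$, the conclusion holds with arbitrarily weak connections. Theorems 1–4 give the following characterization.

*Corollary 1 (Exact Growth Limits):* Fix $\phi$ and $g$ as in Section II. Estimators may depend on $V$, $\phi$, and $g$.

(i) The following are equivalent:

- $\liminf_{x\to\infty}g(x)/\log x=0$;
- every non-explosive network has $R_1<\infty$ a.s.;
- some estimator consistently recovers the edge set of every non-explosive network.

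(ii) The following are equivalent:

- $g(x)=o(\log x)$;
- for every non-explosive network, $\boldsymbol N(T)/T$ converges in probability to a finite constant;
- some estimator is $\sqrt T$-consistent for the parameters of every non-explosive network.

## VI. Discussion

Boundedness of $g$ serves two purposes in [1], and they have different limits. Returns to the empty window, which suffice for graph recovery, are governed by $\underline\kappa$. Long-run averages and the parametric rate are governed by $\overline\kappa$. Both motivating examples of [1] lie outside both limits, so their analysis needs a restriction on the network beyond non-explosion.

These are worst-case statements over finite networks, and they do not conflict with good performance on a particular graph. Network (5)–(6) has 144,001 nodes, and the probability $\delta$ obtained in the proof is very small. We have not optimized these quantities or the constant $24000$. The smallest network exhibiting the behavior in Theorem 4 remains unknown.

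## Appendix: Proofs of Main Results

### A. Notations in the Proof

Let $\mathscr F_t$ be generated by the Poisson measures up to time $t$, and put $\Lambda_i(J)=\int_J\lambda_i(t)\,dt$. In a non-explosive network, $\exp\{aN_i((u,t])-(e^a-1)\Lambda_i((u,t])\}$ is a non-negative local martingale in $t\ge u$. Take $a=\pm1$ and apply the maximal inequality. Each of

$$N_i((u,t])\le2\Lambda_i((u,t])+x,\qquad N_i((u,t])\ge\tfrac12\Lambda_i((u,t])-x\tag{7}$$

then holds for all $t\ge u$ with probability at least $1-e^{-x}$, conditionally on $\mathscr F_u$.

For a Poisson variable $Y$ with mean $\mu$, we use $\mathrm P(Y\ge x)\le e^{(e-1)\mu-x}$ and $\mathrm P(Y\le\mu/2)\le e^{-\mu/8}$. In Parts B–E, $\phi=1$.

### B. Proof of Theorem 1

*1) Moment bounds:* Choose $\kappa>\overline\kappa$ with $\kappa\rho(B^+)<1$. Then $\gamma(k)\le C+\kappa\log(1+k)$. The vector $\boldsymbol v=\sum_{r\ge0}(\kappa B^{+\top})^r\boldsymbol 1$ satisfies

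$$v_i\ge1,\qquad\kappa\sum_j\beta^+_{j,i}v_j=v_i-1.$$

Put $Z_0=1$ and $Z_n=\max_i\{1+N_i((n-1,n])\}^{1/v_i}$. Let $w\ge\max(1,Z_{n-1}/2)$ and $t\in(n-1,n]$. If $1+N_j((n-1,t))\le w^{v_j}$ for all $j$, then $1+X_j(t-)\le(3w)^{v_j}$. Hence $\lambda_i(t-)\le C'w^{v_i-1}$ for a constant $C'$.

Let $\xi_n$ be the least positive integer such that

$$1+\Pi_i\big((n-1,n]\times(0,C'w^{v_i-1}]\big)\le w^{v_i}\quad\text{for all $i$ and all real }w\ge\xi_n.$$

For large $r$, the probability of a violation with $w\in[r,r+1]$ is at most $Ve^{-r/2}$. Thus the $\xi_n$ are i.i.d. with all moments finite. Induction over successive events gives

$$Z_n\le\max(Z_{n-1}/2,\xi_n).$$

This proves non-explosion and $\sup_n\mathrm EZ_n^r<\infty$ for every $r$.

*2) Cycle lengths:* Put $\mu=\mathrm E\xi_1$. On $\{Z_{n-1}\le4\mu\}$, the intensities are bounded until the next event. On this set, therefore, $\mathrm P(Z_n=1\mid\mathscr F_{n-1})\ge p$ for some constant $p>0$. With $A=2\mu/p$,

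$$\mathrm E\{(Z_n+A)\mathrm I(Z_n>1)\mid\mathscr F_{n-1}\}\le\begin{cases}Z_{n-1}/2+(1-p/2)A,&Z_{n-1}\le4\mu,\\ 3Z_{n-1}/4+A,&Z_{n-1}>4\mu.\end{cases}$$

Both bounds are at most $q(Z_{n-1}+A)$ for a constant $q<1$. So $\tau=\min\{n\ge1:Z_n=1\}$ satisfies $\mathrm P(\tau>n)\le q^n$, and $R_1\le\tau$.

*3) Time averages:* Let $\psi$ have polynomial growth. The Cauchy–Schwarz inequality gives

$$\mathrm E\int_0^{R_1}|\psi(\boldsymbol X(t))|\,dt\le\sum_{n\ge1}\mathrm P(\tau\ge n)^{1/2}\Big\|\sup_{n-1<t\le n}|\psi(\boldsymbol X(t))|\Big\|_2<\infty.$$

By the renewal-reward theorem, the time average of $\psi(\boldsymbol X)$ converges a.s. to its mean under the normalized occupation measure $\pi$ of a cycle. Every count vector has positive $\pi$-mass, because it can be reached before time $1/2$ and kept until time $1$.

The intensities and the integrands of the second and third derivatives of $\mathcal L_{i,T}$ have polynomial growth in $\boldsymbol X$, locally uniformly in the parameter. The Hessian at $\widetilde{\boldsymbol\beta}_i^*$ therefore converges to $\mathbf C_i=\pi(\widetilde{\boldsymbol x}_i\widetilde{\boldsymbol x}_i^\top\lambda_i)$, and the third derivatives are locally uniformly $O_P(1)$. The covariates at $\boldsymbol e_0,\dots,\boldsymbol e_V$ span $\mathbb R^V$, so $\mathbf C_i$ is positive definite.

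The martingales $N_i(T)-\Lambda_i((0,T])$ and $T\nabla\mathcal L_{i,T}(\widetilde{\boldsymbol\beta}_i^*)$ have variances $O(T)$ by the moment bounds. This completes (i).

*4) Estimation:* Uniformly over bounded $\boldsymbol u$,

$$T\{\mathcal L_{i,T}(\widetilde{\boldsymbol\beta}_i^*+\boldsymbol u/\sqrt T)-\mathcal L_{i,T}(\widetilde{\boldsymbol\beta}_i^*)\}=O_P(1)\|\boldsymbol u\|+\tfrac12\boldsymbol u^\top\mathbf C_i\boldsymbol u+o_P(1).$$

On the same scale, the penalty decreases by at most $O_P(1)\|\boldsymbol u\|$. Convexity gives (ii). The gradient of the loss at a minimizer is then $O_P(T^{-1/2})$. Under the condition in (iii), the first-order conditions force all non-edge coefficients to vanish with probability tending to one. The other signs are correct by (ii). □

### C. Proof of Theorem 2

There are $\alpha<1$ and arbitrarily large integers $m$ with $e^{\|B^+\|\gamma(m)}\le m^\alpha$. While all window counts are at most $m$, all intensities are at most $\mu=m^\alpha\max_ie^{\beta_{0;i}}$. The variables

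$$Y_n=\sum_i\Pi_i((n-1,n]\times(0,\mu])$$

are independent Poisson variables with mean $V\mu$. Let $\tau$ be the first $n$ with $Y_n=0$ or $Y_n>m/2$.

Suppose $Y_\tau=0$. By induction over events, every event up to time $\tau$ is counted by some $Y_n$, and all window counts stay at most $m$. Hence $R_1\le\tau<\zeta$. Furthermore,

$$\mathrm P(Y_\tau\ne0)\le\frac{\mathrm P(Y_1>m/2)}{\mathrm P(Y_1=0)}\le\exp(eV\mu-m/2),$$

which tends to zero along the chosen $m$. Thus $R_1<\zeta$ a.s.

The cycles are i.i.d., so each $O_j\to\infty$ a.s. The counting process in the definition of $\widehat q_{j,i}$ has compensator $q_{j,i}O_j$, where $q_{0,i}=e^{\beta_{0;i}}$ and $q_{j,i}=q_{0,i}e^{\beta_{j,i}\gamma(1)}$. By the random time change theorem [13], it is a unit Poisson process evaluated at $q_{j,i}O_j$. Consequently, $\widehat q_{j,i}-q_{j,i}=o(O_j^{-1/3})$ a.s. Since $\gamma(1)>0$, rule (2) is eventually correct. □

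### D. Proof of Lemma 1

Choose $a>1$ and $m$ such that $e^{\beta\gamma(k)}\ge k^a$ for $k\ge m$. Put $m_l=2^lm$, and enlarge $m$ so that $\sum_{l\ge0}8m_l^{1-a}<1/2$. Starting at $n+1/2$, take consecutive intervals $J_l$ of lengths $8m_l^{1-a}$.

Require both Poisson measures to have at least $m$ points in $(n,n+1/2]\times(0,1]$, and at least $2m_l$ points in each $J_l\times(0,m_l^a]$. This event has positive probability, since $\prod_l(1-e^{-m_l})^2>0$. It forces at least $2m_l$ events of each node in each successive $J_l$ until explosion, so $\zeta\le n+1$. These events are independent and equally likely for $n=0,1,\dots$. □

### E. Proof of Theorem 3

The networks considered are non-explosive by Theorem 2. Let $p_m=\mathrm P\{\mathrm{Poisson}(1/2)\ge m\}^2$, so that $p_m\ge e^{-3m\log m}$ for large $m$.

*Lemma A.1 (Persistence of High Counts):* Suppose $\mu=e^{\beta\gamma(m)}\ge4m$. For positive integers $u<T$,

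$$\mathrm P(X_1\ge m\text{ on }[u,T])\ge1-e^{-up_m}-4Te^{-\mu/16}.\tag{8}$$

*Proof:* Divide time into intervals of length $1/2$. Except with probability $e^{-up_m}$, some interval before $u$ contains at least $m$ points of each of $\Pi_1,\Pi_2$ below height $1$. All these points are events.

If both nodes have at least $m$ events in one interval, both intensities are at least $\mu$ throughout the next. Except with probability $4Te^{-\mu/16}$, both measures have at least $m$ points below height $\mu$ in every interval up to $T$. Induction gives (8). □

*Lemma A.2 (Two-Point Bound):* Let $A>0$. Suppose that, along a sequence $(m,u,T)$ with $T\to\infty$, the probability in (8) tends to one and

$$\epsilon_T^2\{u+Te^{-A\gamma(m)}\}\to0.\tag{9}$$

Then no estimator has error $O_P(\epsilon_T)$ at every $\vartheta\in[A+1,A+3]$.

*Proof:* We average Le Cam's two-point bound over $\vartheta$. The law of nodes 1 and 2 does not depend on $\vartheta$, and node 3 is conditionally Poisson. Two Poisson laws have Hellinger affinity $e^{-H/2}$, where $H=\int(\sqrt\lambda-\sqrt{\lambda'})^2dt$. Their total variation distance is thus at most $\sqrt H$. For $\vartheta,\vartheta'\ge A+1$ and $y\ge0$,

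$$(e^{-\vartheta y/2}-e^{-\vartheta'y/2})^2\le(\vartheta-\vartheta')^2e^{-Ay}.$$

By (9), for each fixed $M$, the distance between the laws at $\vartheta$ and $\vartheta+3M\epsilon_T$ tends to zero uniformly in $\vartheta\ge A+1$. Hence $r_T(\vartheta)=\mathrm P_\vartheta(|\widehat\vartheta_T-\vartheta|>M\epsilon_T)$ satisfies

$$r_T(\vartheta)+r_T(\vartheta+3M\epsilon_T)\ge1-o(1).$$

Integration over $[A+1,A+2]$ gives $\liminf\int_{A+1}^{A+3}r_T\ge1/2$ for every $M$. If the error were $O_P(\epsilon_T)$ at every $\vartheta$, the reverse Fatou lemma and dominated convergence would give $\lim_{M\to\infty}\limsup\int_{A+1}^{A+3} r_T=0$. □

*Proof of part (i):* Choose $1<a'<a$ and a sequence $m\to\infty$ with $e^{\beta\gamma(m)}\ge m^a$. Take $T=\lceil\exp(m^{a'})\rceil$ and $u=\lceil\sqrt T\rceil$. The right side of (8) tends to one, which also shows that $N_1(T)/T\to\infty$ in probability. For $A=\beta(2K+1)$, we eventually have $e^{-A\gamma(m)}\le(\log T)^{-2K-1}$. Thus (9) holds with $\epsilon_T=T^{-1/2}\log^KT$.

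*Proof of part (ii):* Start with $m_1=1$ and $G_0=0$. Given $m_n$, put $u_n=\lceil n/p_{m_n}\rceil$, and choose an integer $T_n>u_n$ with $\epsilon_{T_n}^2u_n\le1/n$. Next choose $G_n>G_{n-1}$ such that

$$G_n\ge\log T_n,\qquad e^{\beta G_n}\ge4m_n+16\log(nT_n),$$

and an integer $m_{n+1}>m_n+e^{nG_n}$. Set $g(0)=0$ and $g(k)=G_n$ for $m_n\le k<m_{n+1}$, and interpolate linearly. Evaluation at $m_{n+1}-1$ shows that $\underline\kappa=0$. Lemmas A.1 and A.2 apply with $A=1$. □

### F. Proof of Theorem 4(i)

Call an event of $c_j$ *exceptional* if $X_{c_j}\ge X_{a_j}$ just before it. We count such events by a race argument, using the summability idea behind Rubin's urn theorem (see [12]).

Fix an integer $u$, and let $S(t)=N_{s_j}((u,t])$ for $t\in(u,u+1]$, $t<\zeta$. Then $S(t)\le X_{s_j}(t)$. Whenever $X_{c_j}\ge X_{a_j}$, (5) gives

$$\lambda(c_j)\le\frac{D_0}{F(s_j)}\le\frac{\lambda(s_j)}{f(S(t))}.$$

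Apply the compensation formula up to the $n$th event and let $n\to\infty$. The expected number of exceptional events in $(u,u+1]\cap(0,\zeta)$ is at most

$$\mathrm E\int_{(u,u+1]\cap(0,\zeta)}\frac{dN_{s_j}(t)}{f(S(t-))}\le\sum_{x\ge0}\frac1{f(x)}<\infty.$$

Suppose $\zeta<\infty$. Almost surely, there are finitely many exceptional events. Also, only finitely many events leave the window before $\zeta$, because they occurred before $\zeta-3$. Choose $u'<\zeta$ later than all exceptional events and all these departures.

On $[u',\zeta)$, all window counts are non-decreasing, and each event of $c_j$ leaves $X_{c_j}\le X_{a_j}$. Therefore

$$X_{c_j}(t)\le\max\{X_{c_j}(u'),X_{a_j}(t)\},$$

so $\lambda(d_{j,0})$ is bounded on $[0,\zeta)$. The Poisson measures are locally finite, and each head thus has finitely many events.

A node whose excitatory parents have finitely many events also has bounded intensity. The same conclusion therefore passes down the chains, then to $a_j$ and $c_j$, and finally to $s_j$ and $v_*$. This contradicts $\zeta<\infty$. □

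### G. Proof of Theorem 4(ii) and (iii)

*1) Scales:* For integers $x$, let $h(x)=\lfloor f(x)^{1/4}\rfloor$, and write $x^{[l]}$ for the $l$th iterate of $h$ at $x$. The map $h$ is non-decreasing. Choose a large multiple $x_0$ of $8$ such that

$$h(x)\ge x^{6000},\qquad h(x)^4\le f(x)\le h(x)^5\qquad(x\ge x_0).$$

Each numerator or denominator in (5)–(6) has at most $1001$ factors. If its counts are at most $4x$, with $x\ge x_0$, its value is at most

$$f(x^{[1]})^{1001}\le(x^{[2]})^{5005}\le x^{[3]}/3.\tag{10}$$

Call $I_k=(k,k+1]$ *step* $k$, and let $t_k=k+1/2$. Divide $I_k$ into $\nu_k=2^kx_0$ equal *cells*. Put $\eta_0=1/8$ and $\eta_{k+1}=\eta_k+141/\nu_k$. For large $x_0$, all $\eta_k\le1/4$. The times $t_k\pm\eta_k$ are cell endpoints.

During $I_k$, the window contains $I_{k-2}\cup I_{k-1}$ and lies within $I_{k-3}\cup\dots\cup I_k$. Call a node *$x$-bounded* at $t$ if it has had at most $x$ events per step before $t$. Its count $X(t-)$ is then at most $4x$.

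*2) Three rules:* Let $\mathcal A$ be the event that the following hold for every $k\ge3$:

- every ring node satisfies the upper bound in (7), with $u=k$ and $x=\nu_k$;
- every ring node satisfies the lower bound in (7) on each cell of $I_k$, with $x=\nu_k$;
- no Poisson measure has a point in $I_k\times(0,1/\nu_k]$.

For large $x_0$,

$$\mathrm P(\mathcal A^c\mid\mathscr F_3)\le V\sum_{k\ge3}\{(1+\nu_k)e^{-\nu_k}+1/\nu_k\}<1/2.$$

On $\mathcal A$, the following rules hold for ring nodes, for $t\in I_k$ and integers $x\ge\nu_k$.

**(U)** If all excitatory parents are $x$-bounded at $t$, the node has at most $x^{[3]}$ events in $(k,t]$. This follows from (10).

**(S)** If, in addition, some inhibitory parent has $X(t-)\ge x^{[3]}$, the node cannot fire at $t$. Indeed, its intensity is at most $x^{[3]}/f(x^{[3]})\le1/\nu_k$. This rule also applies to $v_*$.

**(F)** If, throughout a cell, some excitatory parent has count at least $x$ and the denominator is at most $x$, the node has at least $x^{[1]}$ events in that cell. Indeed, $h(x)^4/(2x\nu_k)-\nu_k\ge h(x)$.

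*3) Induction hypothesis:* Let $y_k$ be the largest number of events of any head in $I_k$. Define the levels

$$n_k=x_0^{[k+1001]}\quad(-1001\le k\le2),\qquad n_k=\max(n_{k-1},y_k)\quad(k\ge3).$$

In step $k$, represent each stage by an integer $j\in[k-999,k]$, and call $k-j$ its *age*. Thus stages $k+1,k+2,k+3$ have ages $999,998,997$. We prove the following for every $k\ge0$.

**(H1)** $n_{k-2}^{[2]}\le n_k\le n_{k-1}^{[6]}$.

**(H2)** In each step up to $k$, node $d_{j,l}$ has at most $n_{j-1}^{[3l+6]}$ events. Node $c_j$ has at most $n_k^{[3]}$ events per step, and at most $n_{j-1}^{[3]}$ if its current age is at most $500$.

**(H3)** The following nodes are silent in $I_k$: each $c_j$ of age at most $500$, each $s_j$ of age above $450$, and $a_k,a_{k+1},a_{k+2}$.

**(H4)** In $I_k$, node $c_{k+1}$ has at least $n_{k-1}^{[1]}$ events, and $d_{k,l}$ has at least $n_{k-2}^{[l+2]}$ for $0\le l\le140$. Each $a_j$ of age $450,\dots,997$ has at least $n_{k-3}^{[43]}$ events.

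**(H5)** Node $a_{k+3}$ has at least $n_{k-3}^{[43]}$ events in $(t_k-\eta_{k+1},t_k]$, and none in $(t_k+\eta_{k+1},k+1]$.

For $k=0,1,2$, require each node listed in (H4) to have exactly the stated number of events, all in $(t_k-1/8,t_k]$. Require all other ring nodes to be silent. This defines an event $\mathcal A_0\in\mathscr F_3$. It has positive probability because it prescribes finitely many events and all intensities are positive and finite.

On $\mathcal A_0$, we have $y_k=n_k$ and (H1)–(H5) for $k=0,1,2$. Inequality (H1) also holds for $-999\le k<0$ by definition. We work on $\mathcal A_0\cap\mathcal A$, whose probability $\delta$ is positive.

Fix $k\ge3$, assume the claims for earlier steps, and write $n=n_{k-1}$. Iterating (H1) gives

$$n\le n_{k-1-i}^{[6i]}\quad(0\le i\le5),\qquad n_{k-451}^{[450]}\le n,\qquad n_{k-1001}\ge\nu_k.\tag{11}$$

The last inequality permits the use of the three rules at every level below.

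*4) Counts inherited from earlier steps:* By (H4) at $k-1$, throughout $I_k$,

$$X_{z_{k-1}}\ge n_{k-3}^{[142]}\ge n^{[130]},\qquad X_{d_{k-1,40}}\ge n_{k-3}^{[42]}\ge n,\qquad X_{c_k}\ge n_{k-2}^{[1]}.\tag{12}$$

Also $y_{k-1}\ge n_{k-3}$, so $n=\max(y_{k-1},y_{k-2})$. Some head therefore has count at least $n$ throughout $I_k$.

Next use (H4) at $k-1$ and $k-2$, (H5) at $k-3$, and $n_{k-6}^{[43]}\ge n^{[13]}$. They give

$$X_{a_j}\ge n^{[12]}\quad\begin{cases}\text{on }I_k,&\text{if the age of $j$ exceeds }450,\\ \text{on }(k,t_k-\eta_k],&\text{if }j=k.\end{cases}\tag{13}$$

The same bounds hold for left limits.

*5) Upper bounds and silent nodes:* Let $\tau$ be the first time in $I_k$ at which some head has had more than $n^{[6]}$ events in that step. Put $\tau=k+1$ if there is no such time. Up to $\tau$, all heads are $n^{[6]}$-bounded. By (U), all $c_j$ are $n^{[9]}$-bounded.

If stage $j$ has age at most $500$, then $z_{k-1}$ inhibits $c_j$. By (12) and (S), $c_j$ is silent on $(k,\tau]$. By (H2) at $k-1$, it remains $n_{j-1}^{[3]}$-bounded; for $j=k$, this uses the general bound $n_{k-1}^{[3]}$. Rule (U) gives at most $n_{j-1}^{[6]}\le n^{[6]}$ events of its head in $(k,\tau]$.

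If stage $j$ has age above $450$, then (13) and (S) silence both its head and $s_j$ on $(k,\tau]$.

These cases cover all stages, so no head exceeds the bound at $\tau$. The conclusions thus hold on all of $I_k$, and $n_k\le n^{[6]}$. Applying (U) down each chain proves (H2) for $d_{j,l}$. All heads are $n_k$-bounded, so (U) also gives the general bound for $c_j$.

In particular, the excitatory parents of every $a_j$ are $n^{[126]}$-bounded. Node $z_{k-1}$ inhibits $a_k,a_{k+1},a_{k+2}$, which are therefore silent by (12) and (S). This completes (H2) and (H3).

*6) Activity before $t_k$:* On $(k,t_k-\eta_k]$, the head $d_{k,0}$ is silent by (13). Its stage had age $999$ in step $k-1$. By (H2) at $k-1$ and (U), each $d_{k,l}$ remains $n_{k-1001}^{[3l+6]}$-bounded on this interval.

Consequently, every $z_i$ of age $0$ or at least $450$ is $n_{k-451}^{[426]}$-bounded there. These nodes include all inhibitors of each $a_j$ of age $450,\dots,997$. They also include all inhibitors of $c_{k+1}$ except $s_{k+1}$, whose count is zero by (H3) at $k-3,\dots,k$.

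By (10) and (11), the denominators of these $a_j$ and of $c_{k+1}$ are at most $n_{k-451}^{[429]}\le n$. Apply (F) in the cell ending at $t_k-\eta_k$. For $c_{k+1}$, use the head with count at least $n$. For $a_j$, use $d_{k-1,40}$ and (12). This proves their lower bounds in (H4) and the first assertion of (H5).

*7) Activity after $t_k$:* By (H5) at $k-3$ and (H3) at $k-2,k-1,k$, node $a_k$ has no events in $(t_{k-3}+\eta_{k-2},k+1]$. Its count is therefore zero on $(t_k+\eta_k,k+1]$.

By (12) and (F), $d_{k,0}$ has at least $n_{k-2}^{[2]}$ events in the first cell of this interval. Applying (F) successively, $d_{k,l}$ has at least $n_{k-2}^{[l+2]}$ events in the $(l+1)$th cell. This completes (H4) and (H1).

After these $141$ cells, that is, on $(t_k+\eta_{k+1},k+1]$, we have $X_{z_k}\ge n_{k-2}^{[142]}\ge n^{[129]}$. Rule (S) silences $a_{k+3}$ there. This proves (H5) and closes the induction.

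*8) Coincidence of the records:* The ring does not depend on $\sigma$. Node $c_0$ has no events in steps $0,1,2$, so the three versions of $v_*$ agree in those steps.

Let $k\ge3$. If stage $0$ has age $3,\dots,500$, then (H3) gives $X_{c_0}=0$ throughout $I_k$, and the three intensities (6) agree. Otherwise, stage $3$ has age $498,\dots,999$. Then $X_{a_3}\ge n^{[12]}$ by (13), while $c_0$ is $n^{[9]}$-bounded. Rule (S) silences all three versions of $v_*$. The records therefore coincide on $[0,\infty)$.

By (H4), every $a_j$, $c_j$, and $d_{j,l}$ fires infinitely often, and each $I_k$ contains at least $2^k$ events. On $(k+3/4,k+1]$, for $k\ge3$, we have $\lambda(s_k)\ge1$. We also have $\lambda(v_*)=1$ there when $k\equiv3\pmod{1000}$. By the Borel–Cantelli lemma, these nodes too fire infinitely often, outside a null set. This proves (ii).

On the coupling event, a test makes the same decision under both hypotheses, so it errs under at least one. This proves (iii). □

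### H. Proof of Corollary 1

Part (i) follows from Theorem 2 when $\underline\kappa=0$, and from Theorem 4 when $\underline\kappa>0$.

For part (ii), Theorem 1 with zero weights applies when $\overline\kappa=0$. If $\underline\kappa=0<\overline\kappa$, both other statements fail by Theorem 3(i), with $\beta>1/\overline\kappa$. If $\underline\kappa>0$, both fail by Theorem 4: the average event count diverges with positive probability, and the coefficient $\sigma\theta$ has no consistent estimator. □
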